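# A Short Proof of the Redundancy Bound for Windowed Krichevsky-Trofimov Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating a distribution from recent observations only is a cheap way to follow a changing source, and it is used both in compression and in change point detection. Sunehag, Shao and Hutter bounded the one step redundancy of the windowed Krichevsky-Trofimov estimator at a jump of the source, using a Taylor expansion and a binomial tail estimate. We prove their theorem with one elementary integral and one application of Jensen's inequality. The proof gives the same constants, holds for every window length and removes the $o(1)$ term. With one more line each, it covers parameters that vary inside the window and estimation by discounting.

*Keywords:* Non-stationary sources, Krichevsky-Trofimov estimator, redundancy, Jensen's inequality, discounting

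## 1 Introduction

A sequential predictor pays for each symbol with its log loss, which is the ideal code length of that symbol. A compressor tries to keep this loss small, while a change detector watches for it to rise (Takeuchi and Yamanishi 2006). In both tasks one needs to know how much of the loss comes from a real change in the source and how much from estimation error.

Sunehag et al. (2012) answer this question for the Krichevsky-Trofimov (KT) estimator applied to the last $n$ bits. Their main theorem bounds the redundancy at a jump by the Kullback-Leibler divergence between the new and the old parameter, plus an explicit term of order $1/n$. The difficulty is to bound $E\ln(K+\frac12)$ from below for a binomial count $K$. They expand the logarithm around the mean of $K$. The remainder is large when $K$ is small, so they split the range of $K$ and treat one part with a tail lemma of Krichevsky (1998) and the other with central moments.

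We use a change of variable instead. As a function of $K$, the quantity $\ln(K+\frac12)$ is concave, and Jensen's inequality points the wrong way. As a function of $1/(K+1)$ it is convex, and the mean of $1/(K+1)$ has a closed form. This gives the lower bound at once, with no remainder term, tail estimate or variance.

**Related work.** The closest earlier argument is the redundancy bound for Laplace's add-one rule on stationary sources by Ryabko (1990), reproduced in Ryabko and Astola (2005). It combines $\ln x\le x-1$ with the mean of $1/(K+1)$, which occurs directly in that rule, and we take the use of this mean from there. Computing it by integrating a generating function goes back at least to Chao and Strawderman (1972). The convexity we need is also classical: our Jensen step is Ky Fan's inequality (Beckenbach and Bellman 1961, Rooin 2008) for the numbers $1/(2k+2)$. Our contribution is to combine these facts for the add-half rule, and both are proved below.

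For stationary sources, Krichevsky (1998) and Bondaschi and Gastpar (2026) give sharp asymptotics for add-constant rules, and Shang (2026) determines their finite sample risk up to constant factors. We know of no earlier proof of the theorem of Sunehag et al. (2012) other than their own.

## 2 Windowed Estimation for Non-Stationary Sources

Let $x_1,x_2,\dots$ be independent bits with $P(x_i=1)=\theta_i$. If the last $n$ bits form a string $w$ containing $K$ ones, the windowed version of the KT estimator (Krichevsky and Trofimov 1981) predicts

$$\hat p(1|w)=\frac{K+\frac12}{n+1},\qquad \hat p(0|w)=\frac{n-K+\frac12}{n+1}.$$

**The redundancy bound.** The one step redundancy is the expected code length of the next bit minus its entropy. Numbering the bits so that the window is $x_{1:n}$, it is

$$R(n)=E\left[-\ln\hat p(x_{n+1}|x_{1:n})\right]-H(\theta_{n+1}),$$

where $H(q)=-q\ln q-(1-q)\ln(1-q)$. We write $KL(q||p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. The superscripts in $\theta^1$ and $\theta^2$ are labels.

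**Theorem 1.** *Let $n\ge1$ and $\theta^1,\theta^2\in(0,1)$. If $\theta_i=\theta^1$ for $i\le n$ and $\theta_{n+1}=\theta^2$, then*

$$R(n)\le KL(\theta^2||\theta^1)+\frac1n+\frac{\theta^2(3-4\theta^1)}{2n\theta^1}+\frac{(1-\theta^2)(4\theta^1-1)}{2n(1-\theta^1)}. \tag{1}$$

Theorem 1 of Sunehag et al. (2012) is this statement with $\frac{1+o(1)}{n}$ in place of $\frac1n$ and with the extra assumption $\theta^1\le\theta^2$. The following lemma replaces their expansion and tail estimate.

**Lemma 2.** *Let $K$ be binomial with parameters $n$ and $\theta$, and let $\mu=(n+1)\theta$. If $\mu>\frac12$, then*

$$E\ln\left(K+\tfrac12\right)\ge\ln\left(\mu-\tfrac12\right).$$

*Proof.* The variable $U=1/(K+1)$ takes values in $(0,1]$, and

$$EU=\int_0^1E\,t^K\,dt=\int_0^1(1-\theta+\theta t)^n\,dt=\frac{1-(1-\theta)^{n+1}}{\mu}\le\frac1\mu. \tag{2}$$

The function $\varphi(u)=\ln(\frac1u-\frac12)=\ln(2-u)-\ln(2u)$ is convex on $(0,1]$, since $\varphi''(u)=u^{-2}-(2-u)^{-2}\ge0$ there. Jensen's inequality and (2) give

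$$E\ln\left(K+\tfrac12\right)=E\varphi(U)\ge\ln\left(\frac1{EU}-\frac12\right)\ge\ln\left(\mu-\tfrac12\right).\qquad\square$$

*Proof for Theorem 1.* For $\theta\in(0,1)$, put $\mu=(n+1)\theta$ and $G(\theta)=E\ln\frac{\mu}{K+1/2}$, where $K$ is binomial with parameters $n$ and $\theta$. The numbers of ones and of zeros in the window are binomial with success probabilities $\theta^1$ and $1-\theta^1$, and they are independent of $x_{n+1}$. The definition of $R(n)$ therefore reads

$$R(n)=KL(\theta^2||\theta^1)+\theta^2\,G(\theta^1)+(1-\theta^2)\,G(1-\theta^1). \tag{3}$$

If $\mu\ge1$, then Lemma 2 and $\ln x\le x-1$ give

$$G(\theta)\le\ln\frac{\mu}{\mu-\frac12}\le\frac1{2\mu-1}\le\frac{3-2\theta}{2n\theta+1}.$$

The last step adds $2-2\theta>0$ to the numerator and the denominator of a fraction that is at most 1, which cannot decrease it. If $\mu<1$, then $K\ge0$ gives $G(\theta)\le\ln2<1<\frac{3-2\theta}{2n\theta+1}$ directly. In both cases

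$$G(\theta)\le\frac{3-2\theta}{2n\theta}=\frac1n+\frac{3-4\theta}{2n\theta}.$$

Inserting this into (3), with $\theta=\theta^1$ and $\theta=1-\theta^1$, yields (1). $\square$

This completes the proof of the main theorem. The rest of the article draws consequences from how little the proof uses.

**Remark 3.** *The law of $K$ enters only through (2), where it is enough that*

$$E\,t^K\le(1-\theta+\theta t)^n\qquad\text{for }0<t\le1. \tag{4}$$

*Hence (1) holds whenever the counts of ones and zeros are non-negative, sum to $n>0$, are independent of the next bit, and satisfy (4) with $\theta=\theta^1$ and $\theta=1-\theta^1$ respectively. Neither the counts nor $n$ need be integers.*

**Sources moving within an interval.** We now let the parameter vary inside the window. Define

$$B(p,q)=\frac{q(3-4p)}{2p}+\frac{(1-q)(4p-1)}{2(1-p)}=\frac32\left(\frac qp+\frac{1-q}{1-p}\right)-2,$$

so that the right side of (1) is $KL(\theta^2||\theta^1)+(1+B(\theta^1,\theta^2))/n$. The next result contains Corollary 3 of Sunehag et al. (2012), again without the $o(1)$ term.

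**Corollary 4.** *Let $\theta_1,\dots,\theta_{n+1}\in[\theta_L,\theta_R]\subset(0,1)$. Then (1) holds with $\theta^1=\frac1n\sum_{i\le n}\theta_i$ and $\theta^2=\theta_{n+1}$. In particular,*

$$R(n)\le\max\{KL(\theta_L||\theta_R),KL(\theta_R||\theta_L)\}+\frac{1+\max\{B(\theta_L,\theta_R),B(\theta_R,\theta_L)\}}{n}.$$

*Proof.* As in Hoeffding (1963), the inequality of arithmetic and geometric means gives

$$E\,t^K=\prod_{i\le n}(1-\theta_i+\theta_it)\le(1-\theta^1+\theta^1t)^n.$$

The same argument applies to the zeros, so Remark 3 gives (1).

Both $KL$ and $B$ are convex in each argument separately, so each attains its maximum over $[\theta_L,\theta_R]^2$ at a corner. On the diagonal, $KL=0$ and $B=1$. We always have $KL\ge0$, and $x+1/x\ge2$ gives $B(\theta_L,\theta_R)+B(\theta_R,\theta_L)\ge2$. Each maximum is thus attained at $(\theta_L,\theta_R)$ or $(\theta_R,\theta_L)$. $\square$

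## 3 Estimation with Discounted Counts

The discounting KT estimator (O'Neill et al. 2012) multiplies both counts by $1-\gamma$ after each observation has been added, where $\gamma\in[0,1)$. After $m\ge1$ steps, the bit $x_i$ has weight $v_i=(1-\gamma)^{m-i+1}\in(0,1]$. The prediction is that of Section 2 with $K=\sum_{i\le m}v_ix_i$ and with $n$ replaced by the total weight $W=\sum_{i\le m}v_i$. Sunehag et al. (2012) argue informally that their windowed bounds should carry over approximately. Remark 3 gives a precise version.

**Corollary 5.** *Let $\theta_1,\dots,\theta_{m+1}\in(0,1)$. The redundancy of discounting KT in predicting $x_{m+1}$ is at most the right side of (1) with $n=W$, $\theta^1=\frac1W\sum_{i\le m}v_i\theta_i$ and $\theta^2=\theta_{m+1}$.*

*Proof.* Concavity of $s\mapsto s^{v_i}$, followed by the weighted inequality of arithmetic and geometric means, gives

$$E\,t^K=\prod_{i\le m}E\left[(t^{x_i})^{v_i}\right]\le\prod_{i\le m}(1-\theta_i+\theta_it)^{v_i}\le(1-\theta^1+\theta^1t)^W.$$

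The same argument applies to the zeros, and Remark 3 finishes the proof. $\square$

## 4 Implications for Compression and Detection

Suppose that all parameters lie in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$, so that $1+B\le\frac{3}{2\varepsilon}-1$. Let $q$ be the parameter of the next bit and $\bar\theta$ the average parameter in the window. By Corollary 4, the expected log loss on that bit is at most

$$H(q)+KL(q||\bar\theta)+\frac1n\left(\frac3{2\varepsilon}-1\right).$$

By Corollary 5, the same holds for discounting, with the weighted average and with $W$ in place of $n$.

**Compression.** Adding these bounds over any stretch of time bounds the expected ideal code length of that stretch. All constants are explicit, so this applies to short windows as well as long ones.

**Detecting change points and outliers.** When log loss is used as a score, its expectation exceeds the entropy by little as long as the window is long and the current parameter is close to the recent average. The bound does not depend on how the parameter moved within the window.

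## 5 Conclusion

The redundancy bound of Sunehag et al. (2012) follows from two facts: $\ln(K+\frac12)$ is convex in $1/(K+1)$, and the mean of $1/(K+1)$ is at most $1/((n+1)\theta)$. Neither fact is asymptotic, so the bound holds for every window length. The second needs only an upper bound on a generating function, so the same proof covers moving parameters and discounting.
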